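\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\col}{\operatorname{col}}

\title{A Short Proof of the Distributed Internal Model Principle\\ for Linear Agents over Integrally Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of K.~Cai's theorem that heterogeneous, uncertain linear agents achieve uniform exponential output regulation with internal models learned by consensus. As in that theorem, the exosystem has imaginary spectrum, and the agents are stabilizable, detectable, and without transmission zeros in this spectrum. We make explicit two conditions that the original proof uses tacitly: the network is uniformly connected in the integral sense, and the feedback gain is bounded along the estimates and Lipschitz near their limit. The proof compares each agent with its limiting closed loop, and then applies to that loop the minimal polynomial of the exosystem as a differential operator. It uses no regulator equations, time-varying Lyapunov functions, or input-to-state stability, and it includes the consensus estimate that it needs.
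\end{abstract}

\section{Introduction}\label{sec:intro}

Reaching agreement over a changing communication graph is a basic task for networked multi-agent systems \cite{JLM,RB}. \emph{Distributed output regulation} asks for more. Agents with different dynamics must track references and reject disturbances produced by an exosystem that only some of them can observe.

For a single uncertain plant, the classical solution is a stabilizing controller that contains one copy of the exosystem's modes for each regulated output \cite{Dav,FW}. The usual proof that such an internal model works constructs the steady state from a pair of matrix equations, the regulator equations \cite{Hua}.

For networks, Su and Huang \cite{SH} let each agent reconstruct the state of the exosystem by consensus. In \cite{CLHH} the agents also estimate its system matrix. This estimator was extended to switching digraphs in \cite{WLiu}, and to polynomially growing signals in \cite{TLiu}. K.~Cai \cite{Cai} combined such an estimator with an internal model whose roots are learned by consensus as well. The resulting ``distributed internal model principle'' \cite[Theorem~1]{Cai} asserts uniform exponential regulation for uncertain agents that need not be minimum phase.

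The proof in \cite{Cai} draws on several bodies of theory. It quotes a consensus theorem \cite{Mor} and a synchronization theorem \cite{SS}. It derives a perturbation lemma from two converse Lyapunov constructions, results on vanishing perturbations, and input-to-state stability. It then takes the solvability of the closed-loop regulator equations as known. The later treatment by Kawamura, Cai and Kishida \cite{KCK}, whose main theorem asserts asymptotic convergence, also proceeds through a perturbation lemma, a lemma on the estimator, and the regulator equations. We know of no other proofs.

This paper proves the theorem for the same controller by two observations. First, Gronwall's inequality shows that exponentially small errors in a stable system have an exponentially small effect on a polynomially bounded trajectory. Each agent may therefore be replaced by a time-invariant loop that knows the exosystem exactly. Second, let $p$ be the minimal polynomial of the exosystem. Applying $p(d/dt)$ to the state of the time-invariant loop gives a solution of a stable homogeneous equation, and \emph{the regulated outputs are among the entries of this solution}. No steady state has to be constructed.

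We keep the assumptions of \cite{Cai}: stabilizability, detectability, an imaginary exosystem spectrum free of transmission zeros, and uniform connectivity. Two points left informal there must be fixed. Connectivity has to be measured by integrated weights, as in the theorem of \cite{Mor} that \cite{Cai} invokes; otherwise the statement is false. The gain has to be well defined along the estimates; we require it to be bounded there, and stabilizing at and Lipschitz near their limit.

The individual tools are classical. Differentiating away the exogenous signal is the ``error-space'' device of servomechanism design \cite{FPE} (see also \cite{Dav}). The Gronwall estimate is of the kind found in \cite{Bel}. Factoring the exosystem out of the network dynamics is the idea of \cite{SS}, and our consensus argument is the familiar one with products of stochastic matrices (cf.\ \cite{JLM,RB}). The contribution is the way they are combined. The actual loop is in general not smooth enough to be differentiated repeatedly, and comparison with a trajectory of the limiting loop removes this obstacle.

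Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:controller} describes the controller. Section~\ref{sec:main} contains the theorem and its proof, with two lemmas proved in the Appendix. Section~\ref{sec:examples} explains the two points above by examples, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}

The agents form the set $\mathcal V=\{1,\dots,N\}$, and the exosystem is node $0$. The weight $a_{ij}(t)\ge0$ of the edge $(j,i)$ is positive when node $i$ receives information from node $j$. The weights are bounded and piecewise continuous, and $a_{0j}=a_{ii}=0$. The Laplacian $\mathcal L(t)$ has off-diagonal entries $-a_{ij}(t)$ and zero row sums. Deleting its row and column $0$ gives $\mathcal L^-(t)$.

Agent $i$ and the exosystem obey
\begin{equation}\label{eq:plant}
\dot x_i=A_ix_i+B_iu_i+P_iw_0,\qquad z_i=C_ix_i+D_iu_i+Q_iw_0,\qquad \dot w_0=S_0w_0,
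\end{equation}
with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $z_i\in\mathbb R^{q_i}$ and $w_0\in\mathbb R^r$. The \emph{data point} $\wp_i=(A_i,B_i,C_i,D_i,P_i,Q_i)$ is uncertain. The controller is designed for a nominal point $\wp_i^\circ=(A_i^\circ,\dots,Q_i^\circ)$.

\medskip
\emph{Problem.} Find distributed controllers and open neighborhoods $\mathcal P_i$ of $\wp_i^\circ$ such that $z_i(t)\to0$ uniformly exponentially, for all $\wp_i\in\mathcal P_i$ and all initial states.
\medskip

We use the maximum norm and the matrix norm it induces. We write $\iota=\sqrt{-1}$, $\sigma(\cdot)$ for the spectrum, and $d(\cdot,\cdot)$ for the distance between points or subsets of $\mathbb C$, with $d(\cdot,\emptyset)=\infty$. A matrix is \emph{stable} if its eigenvalues have negative real parts. A system $\dot y=\Gamma(t)y$ is \emph{uniformly exponentially stable} (UES) if its transition matrix from time $s$ to time $t$ has norm at most $ce^{-\rho(t-s)}$ for all $t\ge s\ge0$, with fixed $c,\rho>0$.

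\section{Structure of Distributed Controller}\label{sec:controller}

The transmission zeros of agent $i$ form the set
\[
\zeta_i=\{s\in\mathbb C:\operatorname{rank}\Sigma_i(s)<n_i+q_i\},\qquad
\Sigma_i(s)=\begin{bmatrix}A_i^\circ-sI&B_i^\circ\\ C_i^\circ&D_i^\circ\end{bmatrix}.
\]
We number the assumptions as in \cite{Cai}.

\smallskip
(A1) Every pair $(A_i^\circ,B_i^\circ)$ is stabilizable.

(A2) Every pair $(C_i^\circ,A_i^\circ)$ is detectable.

(A3) $\sigma(S_0)\subset\iota\mathbb R$.

(A4) There are $T,\epsilon>0$ such that, for each $t\ge0$, all nodes can be reached from node $0$ along edges $(j,i)$ with $\int_t^{t+T}a_{ij}\ge\epsilon$.

(A5) $\sigma(S_0)\cap\zeta_i=\emptyset$ for every $i\in\mathcal V$.
\smallskip

By (A5), some minor of $\Sigma_i$ of order $n_i+q_i$ is a nonzero polynomial, so $\zeta_i$ is finite. The controller of \cite{Cai} has the following two parts.

\medskip
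{\bf Distributed exosystem generator.} Agent $i$ estimates $S_0$ and $w_0$ by
\begin{equation}\label{eq:gen}
\dot S_i=\sum_{j=0}^Na_{ij}(t)(S_j-S_i),\qquad
\dot w_i=S_iw_i+\sum_{j=0}^Na_{ij}(t)(w_j-w_i).
\end{equation}
The signal available to it for feedback is $e_i=C_ix_i+D_iu_i+Q_iw_i$.

\medskip
{\bf Distributed dynamic compensator.} Let $p$ be the minimal polynomial of $S_0$, let $k$ be its degree, and put $h=\lfloor k/2\rfloor$. By (A3),
\[
p(s)=s^{k-2h}\prod_{l=1}^h(s^2+\beta_{0,l}^2)\quad\text{for some }\beta_0\in\mathbb R^h.
\]
Let $\tilde\zeta_i=\zeta_i\cap\iota\mathbb R$. If this set is empty, put $\delta_i=0$. Otherwise choose
\begin{equation}\label{eq:delta}
0<\delta_i\le\min\{d(\sigma(S_0),\tilde\zeta_i),\ d(\tilde\zeta_i,\zeta_i\setminus\tilde\zeta_i)\};
\end{equation}
the choice in \cite{Cai} is the upper bound. Agent $i$ updates $\alpha_i,\beta_i\in\mathbb R^h$ by
\begin{equation}\label{eq:roots}
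\dot\beta_i=\sum_{j=0}^Na_{ij}(t)(\beta_j-\beta_i),\qquad
\alpha_{i,l}=\sqrt{\max\{0,\ \delta_i^2-d(\iota\beta_{i,l},\tilde\zeta_i)^2\}}.
\end{equation}
Its root estimate $\lambda_i\in\mathbb C^k$ lists the numbers $\alpha_{i,l}\pm\iota\beta_{i,l}$, followed by $0$ if $k$ is odd. With $\alpha_0=0$, the same rule gives the list $\lambda_0$ of roots of $p$.

For any list $\lambda$ of this form, write $\prod_{l}(s-\lambda_l)=s^k+c_1s^{k-1}+\dots+c_k$. The coefficients are real, and we set
\begin{equation}\label{eq:GH}
G_i(\lambda)=I_{q_i}\otimes
\begin{bmatrix}0&1&&\\ \vdots&&\ddots&\\ 0&&&1\\ -c_k&-c_{k-1}&\cdots&-c_1\end{bmatrix},\qquad
H_i=I_{q_i}\otimes\begin{bmatrix}0\\ \vdots\\0\\1\end{bmatrix}.
\end{equation}
Using (A2), choose $L_i$ so that $A_i^\circ-L_iC_i^\circ$ is stable. The compensator has state $\xi_i=\col(\hat x_i,\eta_i)$ and equations
\begin{equation}\label{eq:comp}
\begin{aligned}
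\dot{\hat x}_i&=A_i^\circ\hat x_i+B_i^\circ u_i+L_i(e_i-C_i^\circ\hat x_i-D_i^\circ u_i),\\
\dot\eta_i&=G_i(\lambda_i)\eta_i+H_ie_i,\\
u_i&=K_i(\lambda_i)\xi_i .
\end{aligned}
\end{equation}
The gain $K_i$ is \emph{stabilizing at} $\lambda$ if $\mathcal A_i(\lambda)+\mathcal B_iK_i(\lambda)$ is stable, where
\[
\mathcal A_i(\lambda)=\begin{bmatrix}A_i^\circ&0\\H_iC_i^\circ&G_i(\lambda)\end{bmatrix},\qquad
\mathcal B_i=\begin{bmatrix}B_i^\circ\\H_iD_i^\circ\end{bmatrix}.
\]
We ask only the following of it.

\smallskip
(K) The gain $K_i$ is stabilizing at $\lambda_0$ and Lipschitz near $\lambda_0$, and $t\mapsto K_i(\lambda_i(t))$ is bounded and piecewise continuous.
\smallskip

The gains of \cite{Cai} are stabilizing and rational in $\lambda$. They satisfy (K) whenever they are defined at $\lambda_0$ and at every $\lambda_i(t)$. Indeed, $\lambda_i(t)$ is continuous and tends to $\lambda_0$ by Step~1 of the proof below, which does not involve the gain. The rest of this section serves only to show that (K) can be met.

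\begin{lem}\label{lem:gain}
Assume (A1), (A3) and (A5).

(i) If no entry of $\lambda$ lies in $\zeta_i$, then $(\mathcal A_i(\lambda),\mathcal B_i)$ is stabilizable.

(ii) Suppose that no point of $\zeta_i$ with positive real part is at distance exactly $\delta_i$ from $\tilde\zeta_i$. Then no entry of $\lambda_i$ lies in $\zeta_i$, whatever the value of $\beta_i$.
\end{lem}

{\it Proof.} (i) This is standard (\cite[Lemma~1.26]{Hua}, \cite[Lemma~1]{KCK}). By the Popov--Belevitch--Hautus test, we must exclude a left eigenvector $[v\ \ y]$ of $\mathcal A_i(\lambda)$ that annihilates $\mathcal B_i$ and has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. Such a vector satisfies
\[
yG_i(\lambda)=sy,\qquad [v\ \ yH_i]\,\Sigma_i(s)=0.
\]
By (A1), $y\ne0$. Thus $s$ is an entry of $\lambda$, so $\Sigma_i(s)$ has full row rank and $yH_i=0$. This contradicts the controllability of the companion pair \eqref{eq:GH}.

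(ii) Let $s=\alpha_{i,l}+\iota\beta_{i,l}$. If $\alpha_{i,l}=0$, then $s$ is imaginary and $s\notin\tilde\zeta_i$. If $\alpha_{i,l}>0$, then $d(s,\tilde\zeta_i)=\delta_i$. In both cases $s\notin\zeta_i$, and the same holds for its conjugate. For odd $k$, the entry $0$ is covered by (A5). \hfill$\square$

\medskip
The hypothesis of (ii) holds if $\tilde\zeta_i=\emptyset$ or if the upper inequality in \eqref{eq:delta} is strict. Under this hypothesis one may take $K_i(\lambda)=-\mathcal B_i^\top X$, where
\[
\mathcal A_i(\lambda)^\top X+X\mathcal A_i(\lambda)-X\mathcal B_i\mathcal B_i^\top X+I=0 .
\]
For a stabilizable pair, this equation has exactly one symmetric solution that makes the gain stabilizing \cite[Ch.~12]{Won}. The derivative of the left side in $X$ is then the Lyapunov operator of a stable matrix, so $X$ is smooth in $\lambda$ by the implicit function theorem. Hence $K_i(\lambda_i)$ is a continuous function of $\beta_i\in\mathbb R^h$. Since $\beta_i(t)$ is bounded by Lemma~\ref{lem:cons} below, (K) holds for all initial states, with a bound that is uniform on bounded sets of them.

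\section{Main Result}\label{sec:main}

We can now state \cite[Theorem~1]{Cai} with its conditions and its uniformity written out.

\begin{thm}\label{thm:main}
Let (A1)--(A5) hold, and apply to \eqref{eq:plant} the controller \eqref{eq:gen}, \eqref{eq:roots}, \eqref{eq:comp} with gains satisfying (K). For each $i\in\mathcal V$ there are an open neighborhood $\mathcal P_i$ of $\wp_i^\circ$ and a rate $\rho>0$ such that
\[
\|z_i(t)\|\le c\,e^{-\rho(t-t_0)},\qquad t\ge t_0,
\]
for all $\wp_i\in\mathcal P_i$, all initial times $t_0\ge0$ and all initial states. The constant $c$ depends on these only through upper bounds on the initial states and on $\sup_t\|K_i(\lambda_i(t))\|$.
\end{thm}

\medskip
{\it Remark 1:} In \cite{Cai}, (A4) is phrased with the union of the graphs over each window of length $T'$, and the weights of present edges are at least some $a>0$. If an edge that appears stays for a time at least $\tau>0$, this gives our (A4) with $T=T'+2\tau$ and $\epsilon=a\tau$. Section~\ref{sec:examples} shows that the union condition alone is insufficient. It also shows that our (A4) is necessary for the uniform exponential consensus on which the proof in \cite{Cai} rests.

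{\it Remark 2:} The exosystem may have Jordan blocks, so $w_0$ may be unbounded. The agents may have imaginary zeros and zeros in the right half-plane.

{\it Remark 3:} The uncertainty need not be small. The proof applies at every data point where the matrix $M(\lambda_0)$ of Step~2 is stable, with constants depending on that point.

\medskip
We say that a function \emph{decays} if it satisfies an estimate of the kind in Theorem~\ref{thm:main}, with the same uniformity. It is \emph{polynomially bounded} if its norm is at most $c(1+t-t_0)^k$, with $c$ as in the theorem. The product of a decaying function and a polynomially bounded one decays. By (A3), $e^{S_0(t-t_0)}$ and $w_0$ are polynomially bounded. A shift of time preserves (A4) and the bound on the weights, so we take $t_0=0$.

Two elementary estimates are needed. Both are proved in the Appendix; the first is the leader-following case of \cite[Theorem~1]{Mor}.

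\begin{lem}\label{lem:cons}
Under (A4), the system $\dot y=-\mathcal L^-(t)y$ is UES, with constants that depend only on $N$, $T$, $\epsilon$ and the bound on the weights.
\end{lem}

\begin{lem}\label{lem:comp}
Let $\dot y=\Gamma(t)y$ be UES, and let
\[
\dot{\bar y}=\Gamma(t)\bar y+g(t),\qquad
\dot y=(\Gamma(t)+\Delta(t))y+g(t)+f(t),
\]
with piecewise continuous coefficients. If $\Delta$ and $f$ decay and $\bar y$ is polynomially bounded, then $y-\bar y$ decays.
\end{lem}

\medskip
{\it Proof of Theorem~\ref{thm:main}.}

\emph{Step 1: the estimates converge.} Entry by entry, the families $(S_j-S_0)_{j\in\mathcal V}$ and $(\beta_j-\beta_0)_{j\in\mathcal V}$ solve $\dot y=-\mathcal L^-y$, so they decay by Lemma~\ref{lem:cons}. By \eqref{eq:delta} we have $d(\iota\beta_{i,l},\tilde\zeta_i)\ge\delta_i-|\beta_{i,l}-\beta_{0,l}|$, whence
\[
\alpha_{i,l}^2\le2\delta_i|\beta_{i,l}-\beta_{0,l}|.
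\]
Thus $\lambda_i-\lambda_0$ decays.

The vectors $y=\col(w_1,\dots,w_N)$ and $\bar y=\col(w_0,\dots,w_0)$ satisfy the equations of Lemma~\ref{lem:comp} with
\[
\Gamma=I_N\otimes S_0-\mathcal L^-\otimes I_r,\qquad
\Delta=\operatorname{diag}_j(S_j-S_0),\qquad g=\col_j(a_{j0}w_0),\qquad f=0 .
\]
If $\Phi$ is the transition matrix of $-\mathcal L^-$, that of $\Gamma$ is $\Phi(t,s)\otimes e^{S_0(t-s)}$. So $\dot y=\Gamma y$ is UES by Lemma~\ref{lem:cons} and (A3), and $w_i-w_0$ decays.

\smallskip
\emph{Step 2: passage to the limiting loop.} Fix $i$ and let $\mu=\col(x_i,\xi_i)$. Since $e_i=z_i+Q_i(w_i-w_0)$, equations \eqref{eq:plant} and \eqref{eq:comp} take the form
\[
\dot\mu=M(\lambda_i)\mu+Rw_0+R'(w_i-w_0).
\]
Here $R$ and $R'$ are linear in $\wp_i$, and the entries of $M(\lambda)$ are polynomials in those of $\wp_i$, $\lambda$ and $K_i(\lambda)$.

Consider $\dot\mu=M(\lambda_0)\mu$ at the nominal data point. The difference $x_i-\hat x_i$ evolves by itself with matrix $A_i^\circ-L_iC_i^\circ$. It drives $\col(x_i,\eta_i)$, whose own matrix is $\mathcal A_i(\lambda_0)+\mathcal B_iK_i(\lambda_0)$. Hence $M(\lambda_0)$ is stable, and
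\[
M(\lambda_0)^\top W+WM(\lambda_0)\prec-I
\]
for some constant $W\succ0$. Let $\mathcal P_i$ be a bounded open neighborhood of $\wp_i^\circ$ on which this strict inequality persists. Then $e^{M(\lambda_0)t}$ decays, uniformly over $\mathcal P_i$.

For $\wp_i\in\mathcal P_i$, define $\bar\mu=\col(\bar x,\bar\xi)$ and $\bar z$ by
\begin{equation}\label{eq:limit}
\dot{\bar\mu}=M(\lambda_0)\bar\mu+Rw_0,\quad\bar\mu(0)=0,\qquad
\bar z=C_i\bar x+D_iK_i(\lambda_0)\bar\xi+Q_iw_0 .
\end{equation}
This is the same loop with $\lambda_0,w_0$ in place of $\lambda_i,w_i$. By variation of constants, $\bar\mu$ is polynomially bounded.

By (K), $\|K_i(\lambda_i)-K_i(\lambda_0)\|\le c\|\lambda_i-\lambda_0\|$: use the Lipschitz property near $\lambda_0$ and boundedness elsewhere. So this difference decays, as does $M(\lambda_i)-M(\lambda_0)$. Lemma~\ref{lem:comp} shows that $\mu-\bar\mu$ decays, and therefore so does
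\[
z_i-\bar z=C_i(x_i-\bar x)+D_iK_i(\lambda_i)(\xi_i-\bar\xi)+D_i\bigl(K_i(\lambda_i)-K_i(\lambda_0)\bigr)\bar\xi .
\]

\smallskip
\emph{Step 3: differentiation.} The function $\bar\mu$ is smooth, so we may put $\nu=p(d/dt)\bar\mu$. Applying $p(d/dt)$ to \eqref{eq:limit} gives
\[
\dot\nu=M(\lambda_0)\nu+R\,p(S_0)w_0=M(\lambda_0)\nu .
\]
The value $\nu(0)$ is linear in $w_0(0)$, with coefficients bounded on $\mathcal P_i$. Hence $\nu$ decays.

Whatever the data point, the last block of the differential equation in \eqref{eq:limit} reads $\dot{\bar\eta}=G_i(\lambda_0)\bar\eta+H_i\bar z$. By \eqref{eq:GH}, the $j$th block of $\bar\eta$ is therefore $\col(\theta_j,\dot\theta_j,\dots,\theta_j^{(k-1)})$, where $\theta_j$ is its first entry and
\[
p(d/dt)\,\theta_j=\bar z_j,\qquad j=1,\dots,q_i .
\]
Since $\theta_j$ is an entry of $\bar\mu$, the output $\bar z_j$ is an entry of $\nu$. Thus $\bar z$ decays, and by Step~2 so does $z_i$. \hfill$\square$

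\section{Examples}\label{sec:examples}

The following examples account for our formulation of (A4) and (K). They play no part in the proof.

\medskip
{\bf Connectivity of union graphs is not enough.} Take two scalar agents $\dot x_i=-x_i+u_i$, $z_i=x_i-w_0$, with $S_0=0$. Let $a_{21}=1$. Let $a_{10}=1$ on the intervals $[m,m+2^{-m-1}]$, $m=0,1,\dots$, and $a_{10}=0$ elsewhere. All other weights vanish. Then (A1)--(A3) and (A5) hold, and the union graph over each closed window of length one contains the path $0\to1\to2$.

Start from $S_1(0)=0$, $w_0(0)=0$ and $w_1(0)=1$. Since $\int_0^\infty a_{10}=1$, we get $w_1(t)\to\exp(-1)$. As $k=1$, the nominal loop of agent $1$ is time-invariant and stable. Its input $w_1$ converges, so it tends to an equilibrium, at which $\dot\eta_1=x_1-w_1=0$. Hence $z_1(t)\to\exp(-1)\ne0$.

More generally, Lemma~\ref{lem:cons} has a converse. Suppose that (A4) fails, and fix any $T,\epsilon>0$. There are then a time $t$ and a nonempty set $U\subseteq\mathcal V$ such that $\int_t^{t+T}a_{ij}<\epsilon$ whenever $i\in U$ and $j\notin U$. The solution of $\dot y=-\mathcal L^-y$ with $y(t)=\col(1,\dots,1)$ stays in $[0,1]^N$, and $\min_{i\in U}y_i$ decreases at rate at most $\sum_{i\in U,\,j\notin U}a_{ij}$. Thus $\|y(t+T)\|\ge1-N^2\epsilon$. Since $T$ and $\epsilon$ are arbitrary, the system is not UES.

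\medskip
{\bf A root estimate can meet a zero.} Let agent $i$ be a minimal realization of $s(s-1)/(s+1)^3$, and let $p(s)=s^2+1$ and $\beta_0=1$. Then $\zeta_i=\{0,1\}$, and the radius chosen in \cite{Cai} is $\delta_i=1$. From the initial value $\beta_i(0)=-1$, which is allowed there, $\beta_i$ must pass through $0$. At that instant $\lambda_i=(1,1)$.

Choose a nonzero row $[v\ \ \gamma]$ that annihilates $\Sigma_i(1)$. Then $[v\ \ {-\gamma}\ \ \gamma]$ is a left eigenvector of $\mathcal A_i(\lambda_i)$ with eigenvalue $1$, and it annihilates $\mathcal B_i$. So no gain is stabilizing at this instant, although \cite{Cai} prescribes one at all times. Theorem~\ref{thm:main} still covers this radius, because (K) requires stabilization only at $\lambda_0$. Alternatively, any smaller positive radius restores stabilizability at all times, by Lemma~\ref{lem:gain}.

\section{Conclusions}\label{sec:concl}

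Under (A1)--(A5) and (K), the distributed internal model principle follows from a consensus estimate, one comparison lemma used twice, and the identity $p(d/dt)\theta_j=\bar z_j$. This identity comes from the compensator alone, which explains the robustness: a change in the plant does no harm as long as the limiting loop remains stable.

\section*{Appendix}

{\it Proof of Lemma~\ref{lem:cons}.} Let $\Psi$ be the transition matrix of $-\mathcal L$, and let $b>0$ bound the diagonal entries of $\mathcal L$. The matrix $bI-\mathcal L$ is entrywise nonnegative, and hence so is every term of the Peano--Baker series for its transition matrix. Keeping two terms gives
\[
e^{b(t-s)}\Psi(t,s)\ \ge\ I+\int_s^t(bI-\mathcal L)\ \ge\ 0
\]
entrywise. Put $\kappa=e^{-bT}\min\{1,\epsilon\}$. Then $\Psi_{ij}(t+T,t)\ge\kappa$ if $i=j$ or if $(j,i)$ is one of the edges in (A4).

Fix $s$ and let $U_m=\{i:\Psi_{i0}(s+mT,s)\ge\kappa^m\}$, so that $U_0=\{0\}$. Apply the inequality
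\[
\Psi_{i0}(t+T,s)\ge\Psi_{ij}(t+T,t)\,\Psi_{j0}(t,s)
\]
with $t=s+mT$. It shows that $U_{m+1}$ contains $U_m$. By (A4), it also contains a further node, unless $U_m$ already contains all nodes. Thus $U_N$ contains all nodes.

Row $0$ of $\mathcal L$ vanishes, so the transition matrix $\Phi$ of $-\mathcal L^-$ is $\Psi$ with row and column $0$ deleted. The rows of $\Psi$ sum to one, so row $i$ of $\Phi\ge0$ sums to $1-\Psi_{i0}$. Hence $\|\Phi(t,s)\|\le1$ and $\|\Phi(s+NT,s)\|\le1-\kappa^N$, which gives
\[
\|\Phi(t,s)\|\le(1-\kappa^N)^{\lfloor(t-s)/(NT)\rfloor}. \tag*{$\square$}
\]

\medskip
{\it Proof of Lemma~\ref{lem:comp}.} The difference $v=y-\bar y$ satisfies $\dot v=\Gamma v+\Delta v+(\Delta\bar y+f)$, and the last term decays. Choose $c,\rho>0$ so that the transition matrix of $\Gamma$ is bounded by $ce^{-\rho(t-s)}$, while $\Delta$ and $\Delta\bar y+f$ are bounded by $ce^{-2\rho t}$. By variation of constants, $\phi(t)=1+e^{\rho t}\|v(t)\|$ satisfies
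\[
\phi(t)\le1+c\|v(0)\|+c^2\int_0^te^{-\rho s}\phi(s)\,ds .
\]
Gronwall's inequality gives $\phi(t)\le(1+c\|v(0)\|)\exp(c^2/\rho)$, so $v$ decays. \hfill$\square$

\end{document}
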